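# Expectation Is the Only Law-Invariant Coherent Risk Measure Whose Iteration Has a Long-Run Value in Every Finite POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-averse planning in finite POMDPs as the horizon $T$ grows, when a one-step risk measure such as Conditional Value-at-Risk (CVaR) is iterated over beliefs. For the expectation, the optimal cost per step is known to converge in every finite POMDP. We prove that no other law-invariant coherent risk measure has this property. For each such measure and each $\varepsilon>0$, there is a model with one action, 42 states, four observations and costs in $\{0,1\}$ whose value per step is infinitely often at most $\varepsilon$ and infinitely often at least $1-\varepsilon$. With two actions, the optimal first action can alternate forever. Telling a low long-run value from a high one is undecidable even with one action. For Iterated CVaR (ICVaR), a second example oscillates under all small changes to its nonzero probabilities.

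We also prove convergence results that need no mixing or observability assumption. Every deterministic finite-memory policy has a long-run ICVaR at all risk levels $\alpha$ above a threshold $\alpha_0<1$ that depends on the model and the policy. Horizon-dependent levels $\alpha_T$ make the optimal ICVaR per step converge in every finite POMDP if and only if $\alpha_T\to1$.

## 1 Introduction

An autonomous agent usually operates for much longer than it can look ahead. Online planners for Partially Observable Markov Decision Processes (POMDPs) search to a finite depth, in the expectation that a deep enough search represents the long task. For risk-neutral agents, a theorem supports this practice: the optimal cost per step converges as the horizon grows, in every finite POMDP [Rosenberg et al., 2002]. Policies with finite memory come arbitrarily close to the limit [Chatterjee et al., 2022].

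Safety-critical agents often replace the expectation by a coherent risk measure [Artzner et al., 1999], such as CVaR [Rockafellar and Uryasev, 2000]. Applying the measure once per step preserves dynamic programming [Hardy and Wirch, 2004; Ruszczyński, 2010; Du et al., 2023]. Ahmadi et al. [2020] used such objectives in POMDPs. Pariente and Indelman [2026] developed online planners and a policy evaluation algorithm for ICVaR, with estimation guarantees at a fixed horizon. Their work raises a more basic question: does the quantity being estimated settle down as the search gets deeper?

Earlier results do not decide this question. Under full observation, finite ICVaR planning is a finite stochastic game, so the limit exists [Bewley and Kohlberg, 1976]. The total ICVaR cost of a terminating process can nevertheless be infinite [Su et al., 2024]. On general state spaces, average-risk problems have been solved under ergodicity conditions [Shen et al., 2013], which belief processes need not satisfy.

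The closest negative result is by Ziliotto [2016], who constructed a game with a hidden state and no limit value. It uses two players with specially designed action sets. Undecidability of long-run POMDP planning [Madani et al., 2003] likewise relies on the choice of actions. Without actions, the risk-neutral problem is linear algebra.

This paper makes four contributions. First, we show that the long-run value theorem characterizes the expectation among law-invariant coherent risk measures. For every other such measure it fails, even without actions and with nearly the largest possible oscillation. Second, for each of these measures we show that long-run policy evaluation is undecidable. Third, we show that for ICVaR the oscillation can persist under perturbation of the nonzero model probabilities. Fourth, we prove that every fixed finite model without actions has a long-run ICVaR under sufficiently mild risk aversion, and we determine exactly which horizon-dependent risk levels guarantee convergence of the optimal value.

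## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

A finite POMDP is a tuple $(X,A,Z,P,O,c,b_0)$. The sets of states $X$, actions $A$ and observations $Z$ are finite. The transition model is $P(x'|x,a)$, the sensor is $O(z|x')$, the cost is $c(x,a)\in[0,1]$, and $b_0$ is the initial belief.

For a belief $b$, let $p(z|b,a)$ be the probability of the next observation and $b^{a,z}$ the Bayes update. Functions of the state are extended linearly to beliefs, so $c(b,a)=\sum_xb(x)c(x,a)$.

A POMDP with one action is a hidden Markov model (HMM), and we then omit the action. A *finite-memory policy* is a deterministic finite automaton that reads observations and outputs actions. It turns a finite POMDP into a finite HMM whose state consists of the original state, the last observation and the memory.

### 2.2 Conditional Value at Risk and Coherent Risk Measures

A risk measure $\rho$ maps bounded random variables on a standard atomless probability space to real numbers. It is *coherent* if it is monotone, subadditive and positively homogeneous, and commutes with adding constants. It is *law invariant* if $\rho[Y]$ depends only on the law of $Y$. All risk measures in this paper have both properties.

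The main example is, for $\alpha\in(0,1]$,

$$
\mathrm{CVaR}_\alpha[Y]=\min_{w\in\mathbb R}\Big\{w+\tfrac1\alpha\mathbb E(Y-w)^+\Big\}
=\max\big\{\mathbb E[\xi Y]:\ \mathbb E\xi=1,\ 0\le\xi\le1/\alpha\big\}. \tag{1}
$$

Other examples are mixtures of the mean and CVaR, mean-semideviation, entropic value-at-risk and the essential supremum.

For $\eta\in(0,1)$, call $\rho$ *$\eta$-averse* if $\rho[Y]\ge\mathbb E[\xi Y]$ whenever $\mathbb E\xi=1$ and $|\xi-1|\le\eta$.

**Lemma 1.** *For $\alpha<1$, $\mathrm{CVaR}_\alpha$ is $(1-\alpha)$-averse. Every law-invariant coherent $\rho\ne\mathbb E$ is $\eta$-averse for some $\eta>0$.*

Proofs not given in the main text are in the appendix.

## 3 Problem Formulation

The iterated risk value with $T$ steps remaining is defined by $V_0=0$ and

$$
V_{T+1}(b)=\min_{a\in A}\Big\{c(b,a)+\rho_{z\sim p(\cdot|b,a)}\big[V_T(b^{a,z})\big]\Big\}. \tag{2}
$$

For $\rho=\mathrm{CVaR}_\alpha$ we write $V_T^\alpha$. This is the undiscounted objective of Pariente and Indelman [2026], with exact beliefs. The discounted value $W_\gamma$ is the bounded fixed point of (2) with $\gamma\rho$ in place of $\rho$, for $\gamma\in(0,1)$. A model has a *long-run value* if $V_T(b_0)/T$ converges.

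In an HMM, the observations determine the beliefs $b_t$. Let $\mathbb Q$ be a law on observation sequences, and let $q_t$ be its conditional law for the next observation. We call $\mathbb Q$

- an *$\eta$-tilt* if always $|q_t(z)-p(z|b_t)|\le\eta\,p(z|b_t)$;
- *$\alpha$-admissible* if always $q_t(z)\le p(z|b_t)/\alpha$.

Beliefs are computed with the original model, whichever law generates the observations.

If $\rho$ is $\eta$-averse and $\mathbb Q$ is an $\eta$-tilt, induction on $T$ gives

$$
\mathbb E_{\mathbb Q}\sum_{t<T}c(b_t)\ \le\ V_T(b_0)\ \le\ \sup\sum_{t<T}c(b_t). \tag{3}
$$

The supremum is over observation sequences whose prefixes have positive probability. The same bounds hold for $W_\gamma$, with discounted infinite sums. Similarly, (1) gives

$$
V_T^\alpha(b_0)=\max_{\mathbb Q\ \alpha\text{-admissible}}\mathbb E_{\mathbb Q}\sum_{t<T}c(b_t). \tag{4}
$$

Our goal is to determine when a long-run value is guaranteed.

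## 4 Running a Program in the Belief

This section builds an HMM whose belief executes a program. A slight tilt is enough to keep the program running. Conversely, any observation sequence that departs substantially from the program incurs almost no further cost. These two properties control the two sides of (3).

The programs resemble the piecewise-constant systems of Asarin et al. [1995]. Checking a computation through hidden random choices goes back to Freivalds [1981] and Condon and Lipton [1989].

### 4.1 Register Programs

A *program* has $d$ real registers, a finite set of modes, an initial mode and a vector $\bar y$ of $d$ nonnegative integers.

Each mode $m$ has a velocity $v(m)\in\mathbb Z^d$ with at least one negative entry, and all negative entries equal $-1$. The corresponding registers are *armed*. Each armed register $i$ has a successor mode $m^i$. These successors differ from each other and from $m$. Some modes with exactly one armed register are marked as *paid*.

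Fix a positive integer $B$ and a step size $\theta\in(0,1]$. A *run* starts with registers $y=B^2\bar y$. Each step first replaces $y$ by $y+\theta v(m)$. Then either nothing more happens, or one armed register $i$ *fires*: it is reset to zero and the mode becomes $m^i$. A run is determined by its sequence of modes.

*Phase $j$* is the part of the run after $j-1$ firings, ending with the $j$th firing if there is one. A register is meant to fire on reaching zero. The *defect* of the $j$th firing is

$$
D_j=\max(y_i,-y_1,\dots,-y_d),
$$

evaluated just before the reset. A run is *accurate* if each of its firings has $D_j\le2Bj$. A program is *regular* if, for all large $B$, every accurate run has $y\ge0$ just after each firing.

The *program cost* at time $t$ is $\psi_t=1/(1+2^{-y_i})$ if the mode is paid and $i$ is its armed register. Otherwise $\psi_t=0$.

### 4.2 The Hidden Markov Model

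**States.** A *live* state is $x=(m,\beta,f)$. Here $m$ is a mode, $\beta\in\{0,1\}^d$, and $f\in\{\mathsf{ok},\mathsf{err},0,1,\dots,d\}$ is a flag. Each mode $m$ also has an absorbing *stopped* state $\dagger_m$.

**Transitions.** Set $v_f=0$ for $f\in\{\mathsf{ok},\mathsf{err},0\}$, and define

$$
r(x)=-\beta\cdot v(m)-v_f(m),\qquad r_*=\max_x|r(x)|,\qquad \zeta(x)=2^{\theta(r(x)-r_*-4d-1)}.
$$

A live state $x$ stays unchanged with probability $\zeta(x)$. For each armed $i$, and each of the two vectors $\beta'$ that agree with $\beta$ outside coordinate $i$, it moves to $(m^i,\beta',f')$ with probability $\zeta(x)(2^\theta-1)J(f,f')$, where

$$
\begin{aligned}
&J(\mathsf{ok},\mathsf{ok})=J(\mathsf{err},\mathsf{err})=\beta_i,\\
&J(0,i)=J(k,k)=2^{-B}\beta_i &&\text{for }k\in\{0,\dots,d\}\setminus\{i\},\\
&J(k,\mathsf{err})=1 &&\text{for }k\in\{0,\dots,d\}.
\end{aligned}
$$

All other entries of $J$ are zero. Its rows sum to at most 2, so the probabilities above sum to at most $\zeta(x)(1+4d(2^\theta-1))\le2^{-\theta}$. The remaining probability goes to $\dagger_m$.

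**Sensor.** The observation consists of the current mode and a sign $\chi\in\{-1,1\}$. The sign is fair in live states. In stopped states it has probability $(1-s\chi)/2$, where $s=\eta/4$.

**Cost.** A live state costs 1 if its mode is paid, $f=\mathsf{ok}$, and $\beta_i=0$ for the armed register $i$. All other states cost 0.

**Initial belief.** The process starts live in the initial mode. The probability of $(\beta,f)$ is proportional to $2^{-\beta\cdot y}\phi_f$, where $y=B^2\bar y$, $\phi_{\mathsf{ok}}=1$, $\phi_{\mathsf{err}}=0$ and $\phi_k=2^{-B-y_k}$. We use the convention $y_0=0$.

The model has rational data when $\eta$ and $2^\theta$ are rational.

Informally, register $y_i$ is the posterior log-odds of bit $\beta_i$, given that the process is live. It drifts because different states stop at different rates. The flag $\mathsf{err}$ keeps a permanent record of defects. The sign is weak evidence about whether the process has stopped, and a slight tilt can keep that evidence favorable.

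**Proposition 1.** *Fix a regular program and $\eta,\varepsilon\in(0,1)$. For all large $B$ and all small $\theta$, the following hold.*

1. *Along every possible observation sequence, $c(b_t)\le\psi_t$. If the run up to time $t$ is not accurate, then also $c(b_t)\le\varepsilon$.*
2. *There are an $\eta$-tilt $\mathbb Q$ and an event $G$ with $\mathbb Q(G)\ge1-\varepsilon$ on which the run is accurate and fires infinitely often. For every $t$,*
$$\mathbb E_{\mathbb Q}\,c(b_t)\ge\mathbb E_{\mathbb Q}[\mathbf 1_G\psi_t]-\varepsilon.$$

## 5 Failure of the Long-Run Value

### 5.1 Policy Evaluation

**Theorem 1.** *For all $\eta,\varepsilon\in(0,1)$ there are a rational HMM with 42 states, four observations and costs in $\{0,1\}$, and horizons $T_j\to\infty$, such that every $\eta$-averse $\rho$ satisfies*

$$
\frac{V_{T_j}(b_0)}{T_j}\ge1-\varepsilon\quad(j\text{ odd}),\qquad
\frac{V_{T_j}(b_0)}{T_j}\le\varepsilon\quad(j\text{ even}).
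$$

*The same inequalities hold for $(1-\gamma)W_\gamma(b_0)$ at $\gamma=1-1/T_j$.*

*Proof sketch.* Two registers are emptied into each other in turn, with a large gain, and one direction is paid. Each phase is much longer than all earlier phases together. This is the mechanism behind divergent time averages near heteroclinic cycles [Gaunersdorfer, 1992]. The tolerated defects grow only linearly in $j$, so all accurate runs have nearly the same timetable. The full proof is in the appendix.

**Corollary 1.** *For a law-invariant coherent risk measure $\rho$, the following are equivalent.*

1. *$\rho$ is the expectation.*
2. *Every finite POMDP has a long-run value.*
3. *Every finite HMM has a long-run value.*
4. *$(1-\gamma)W_\gamma(b_0)$ converges as $\gamma\to1$ in every finite POMDP.*

*Proof.* Statement 1 implies the others by Theorem B in the appendix. If statement 1 fails, Lemma 1 and Theorem 1 refute the others. ∎

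### 5.2 Planning

**Corollary 2.** *For every law-invariant coherent $\rho\ne\mathbb E$ and every $\varepsilon\in(0,1/2)$, there is a POMDP with two actions and 85 states in which the optimal first action changes infinitely often as the horizon grows. Each first action is suboptimal by at least $(1-2\varepsilon)(T-1)$ at infinitely many horizons $T$.*

Thus even a planner with exact beliefs and exhaustive search may never settle on a decision.

### 5.3 Undecidability

**Theorem 2.** *Fix a law-invariant coherent $\rho\ne\mathbb E$ and $\varepsilon\in(0,1/2)$. No algorithm, given a finite rational HMM with costs in $\{0,1\}$, distinguishes the following two cases:*

$$
\liminf_{T\to\infty}V_T(b_0)/T\ge1-\varepsilon,
\qquad\text{and}\qquad
V_T(b_0)/T\le\varepsilon\ \text{ for every }T.
$$

### 5.4 Persistence for ICVaR

The model of Section 4 uses exact relations between its probabilities. For ICVaR, a different construction does not need them.

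**Theorem 3.** *For all $\alpha,\varepsilon\in(0,1)$ there is a finite HMM, with a deterministic sensor and costs in $\{0,1\}$, such that*

$$
\liminf_{T\to\infty}V_T^\alpha(b_0)/T\le\varepsilon,\qquad
\limsup_{T\to\infty}V_T^\alpha(b_0)/T\ge1-\varepsilon.
$$

*Both inequalities survive all sufficiently small changes in $\alpha$, in the nonzero transition probabilities and in the nonzero entries of $b_0$.*

## 6 Convergence Guarantees

Section 5 fixes the risk measure and then chooses the model. We now fix the model first.

### 6.1 ICVaR Policy Evaluation Guarantees

**Theorem 4.** *Fix a finite HMM, and let $g(b)$ be its risk-neutral long-run cost per step. There are $\alpha_0<1$ and $C<\infty$ such that, for every $\alpha\in[\alpha_0,1]$, the functions $V_T^\alpha/T$ converge uniformly over beliefs. Moreover, for all such $\alpha$ and all $b$ and $T$,*

$$
\Big|\frac{V_T^\alpha(b)}T-g(b)\Big|\le C\Big(\frac1T+(1-\alpha)\ln\frac1{1-\alpha}\Big), \tag{5}
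$$

*where the last term is zero at $\alpha=1$. In particular, this applies to every finite-memory policy in a finite POMDP.*

*Proof sketch.* The observation laws of a finite HMM span a finite-dimensional space. A compactness argument in this space shows that the information still to be learned about any time-invariant quantity decays exponentially, uniformly over initial beliefs. The decay survives a change of measure of size $\alpha^{-t}$ when $\alpha$ is near 1. This makes the functions $V_T^\alpha/T$ equicontinuous, and subadditivity of CVaR then forces convergence. The full proof is in the appendix.

### 6.2 ICVaR Planning Guarantees

One may try to avoid the examples of Section 5 by using a level $\alpha_T$ at every step of a depth-$T$ search. The next theorem says exactly when this works.

**Theorem 5.** *Let $\alpha_T\in(0,1]$. The sequence $V_T^{\alpha_T}(b_0)/T$ converges in every finite POMDP if and only if $\alpha_T\to1$. In that case its limit is the risk-neutral long-run value, however slowly $\alpha_T$ approaches 1.*

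### 6.3 Remarks

**Fast termination is not enough.** In Theorem 1, the hidden process stops with probability at least $1-2^{-\theta}$ at each step. Its expected total cost is therefore bounded. The oscillation arises because the risk measure reweights observations while the Bayes update keeps the original model.

**Dependence on the model.** By Theorem 1, the threshold $\alpha_0$ in Theorem 4 cannot be bounded away from 1, even among models with 42 states and four observations.

**Fixed discounting.** For fixed $\gamma<1$, finite-horizon discounted values converge geometrically. Our negative results concern undiscounted values and the limit $\gamma\to1$.

## 7 Conclusions

Among law-invariant coherent risk measures iterated over beliefs, only the expectation guarantees a long-run value in every finite POMDP. For each other measure, deeper search can reverse a decision infinitely often, and long-run evaluation of a single policy is undecidable. For ICVaR, each finite-memory policy has a long-run value under sufficiently mild risk aversion. A schedule of risk levels gives convergence in all finite POMDPs exactly when it becomes risk neutral.

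Our counterexamples use absorbing states and sensors that reveal part of the state exactly. We do not know whether they can be built with strictly positive sensors. It also remains open whether the *optimal* value per step of a fixed POMDP converges for every fixed $\alpha$ close enough to 1. Theorem 5 shows only that any oscillation vanishes as $\alpha\to1$.

## A Proofs

### A.1 Proof of Lemma 1

If $|\xi-1|\le1-\alpha$, then $0\le\xi\le2-\alpha\le1/\alpha$. The first claim follows from (1).

Suppose $\rho\ne\mathbb E$. In the representation of Theorem A, some mixing measure gives mass $w>0$ to an interval $(0,a]$ with $a<1$. Since CVaR is nonincreasing in its level, $\rho\ge(1-w)\mathbb E+w\,\mathrm{CVaR}_a$. Applying the first claim to $1+(\xi-1)/w$ shows that $\rho$ is $w(1-a)$-averse. ∎

### A.2 Proof of Proposition 1

We first compute the belief, which gives the upper bounds. We then define the tilt and show that it produces an accurate run with high probability. Constants $C$ are computable from the program and may change from line to line.

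Put $\lambda=\theta(2r_*+4d+1)$, so that $\zeta(x)\ge1-\lambda$. Take $B\ge24$, and take $\theta$ small enough that $\lambda\le\varepsilon s^2/2$.

**The belief.** The observed modes describe a run. We claim that in phase $j$, conditional on being live, the belief in $(\beta,f)$ is proportional to $2^{-\beta\cdot y}\phi_f$, where

$$
\phi_{\mathsf{ok}}=1,\qquad \phi_k=2^{-Bj-y_k},\qquad \phi_{\mathsf{err}}=\sum_{l<j}2^{-Bl}E_l. \tag{6}
$$

Here $E_l=(1+2^{y_i})\sum_{k=0}^d2^{-y_k}$, evaluated just before the $l$th reset, with $i$ the register that fires.

The claim holds initially. The sign does not distinguish between live states. Up to a common factor, multiplication by $\zeta(x)$ replaces $y$ by $y+\theta v(m)$. This proves the claim for a step without a firing.

If $i$ fires, apply $J$, sum over the old bit $\beta_i$, and divide by $2^{-y_i}$. Then:

- $\phi_{\mathsf{ok}}$ remains 1;
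- $\phi_k$ becomes $2^{-B}\phi_k$ for $k\ne i$, and $\phi_i$ becomes $2^{-B}\phi_0$;
- $\phi_{\mathsf{err}}$ increases by $(1+2^{y_i})\sum_{k=0}^d\phi_k$.

The new bit is uniform, which corresponds to $y_i=0$. This proves (6).

Let $u_t$ be the posterior odds of having stopped, and let $\Xi_t=\phi_{\mathsf{err}}+\sum_{k=0}^d\phi_k$. We obtain

$$
c(b_t)=\frac{\psi_t}{(1+u_t)(1+\Xi_t)},\qquad 2^{D_l}\le E_l\le2(d+1)2^{2D_l}. \tag{7}
$$

**Upper bounds.** Equation (7) gives $c(b_t)\le\psi_t$. After a firing with $D_l>2Bl$, we have $\phi_{\mathsf{err}}\ge2^B$ forever, so $c(b_t)\le2^{-B}$. This proves part 1.

**The tilt.** Under $\mathbb Q$, draw the next mode from its true conditional law given the observations so far. Independently, draw the next sign with probability $(1+2s\chi)/2$.

Given the next mode, the true probability of the sign is $(1-\pi s\chi)/2$ for some $\pi\in[0,1]$. The ratio of the two probabilities differs from 1 by at most $3s/(1-s)\le\eta$. Hence $\mathbb Q$ is an $\eta$-tilt.

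A firing sets $u_t$ to zero. In any other step, $u_{t+1}\le(1-s\chi_{t+1})(u_t+\lambda)/(1-\lambda)$. Therefore $u_t\le U_t$, where

$$
U_0=0,\qquad U_{t+1}=(1-s\chi_{t+1})\frac{U_t+\lambda}{1-\lambda}.
$$

Under $\mathbb Q$, the signs are independent and $\mathbb E_{\mathbb Q}(1-s\chi)^2=1-3s^2$. Since $\lambda\le s^2/2$, the $L^2(\mathbb Q)$ norms satisfy $\|U_{t+1}\|_2\le(1-s^2)(\|U_t\|_2+\lambda)$. Thus

$$
\|U_t\|_2\le\lambda/s^2\le\varepsilon/2. \tag{8}
$$

The same bound holds conditionally if $U$ is restarted from zero at the beginning of a phase.

**Good phases.** Call phase $j$ *good* if it ends with a firing of defect at most $Bj/3$. Condition on a history up to the start of phase $j$ in which all earlier phases were good. By regularity, $y\ge0$ at that time.

Let $Y_l$ be the largest register at the start of phase $l$. For $l<j$ we have $Y_{l+1}\le Y_l+r_*(Y_l+Bl/3)$, so $Y_j\le C^jB^2$. As long as all registers are at least $-Bj/3$, equations (6) and (7) give

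$$
\sum_{k=0}^d\phi_k\le(d+1)2^{-2Bj/3},\qquad \Xi_t\le C2^{-B/3}\le\varepsilon/2, \tag{9}
$$

for large $B$. Phase $j$ can fail to be good in two ways.

*(1) Early firing.* A register fires above $Bj/3$ while all registers are still at least $-Bj/3$. The one-step firing probability of an armed register $i$ is at most $2\theta(2^{-y_i}+2\sum_k\phi_k)$. Register $i$ decreases by $\theta$ per step and spends at most $Y_j/\theta+1$ steps above $Bj/3$. Summing the geometric series and using (9), the probability of this failure is at most $C^jB^22^{-Bj/3}$.

*(2) Late firing.* No firing occurs before an armed register drops below $-Bj/3$. Consider the steps that begin with the smallest armed register at most 0 and end with it at least $-Bj/3$. Their times are determined at the start of the phase, and their number is at least $Bj/(3\theta)-2\ge Bj/(4\theta)$.

In each such step, conditional on being live, that register's bit is 1 with probability at least $1/2$. Independently, the flag is $\mathsf{ok}$ with probability at least $1/2$. Also $\zeta\ge1/2$ and $2(2^\theta-1)\ge\theta$. Hence the firing probability is at least $\theta/(8(1+U_t))$, where $U$ is restarted at the beginning of the phase.

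Let $\bar U$ be the average of $U_t$ over these steps. Under $\mathbb Q$, conditioning on all future signs does not change the rule by which modes are drawn. Jensen's inequality, the bound $e^{-x}\le x^{-2}$ and (8) therefore bound the probability of this failure by

$$
\mathbb E_{\mathbb Q}\exp\Big(-\frac{Bj}{32(1+\bar U)}\Big)
\le\Big(\frac{32}{Bj}\Big)^2\mathbb E_{\mathbb Q}(1+\bar U)^2
\le\frac C{(Bj)^2}.
$$

**Combining the bounds.** The sum of the two failure bounds over $j\ge1$ tends to zero as $B\to\infty$. So the event $G$ that every phase is good has probability at least $1-\varepsilon$ for large $B$.

On $G$, (9) holds at all times, and (7) gives $c(b_t)\ge\psi_t-U_t-\varepsilon/2$. Taking expectations and using (8) proves part 2. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

We may decrease $\eta$ to make it rational. Fix a large integer $K$. Use two registers and two alternating modes, with

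$$
v(1)=(-1,K),\qquad v(2)=(K,-1),\qquad \bar y=(1,0).
$$

Mode 1 is initial and paid. The program is regular. Its HMM has $2(4\cdot5+1)=42$ states and four observations. Apply Proposition 1 with a small tolerance $\varepsilon'$, taking $B\ge32$ and $2^\theta$ rational.

**The timetable.** In an accurate run, let $L_j$ be the value of the armed register at the start of phase $j$, and $e_j$ its value when it fires. The phase lasts $(L_j-e_j)/\theta$ steps. We have $L_{j+1}=K(L_j-e_j)$ and $|e_j|\le2Bj$. Consequently,

$$
\big|L_j/K^{j-1}-B^2\big|\le2B\sum_{l\ge1}lK^{1-l}\le8B\le B^2/4.
$$

Set $N_j=B^2K^{j-1}/\theta$. Both $L_j/\theta$ and the length of a completed phase $j$ lie in $[3N_j/4,\,5N_j/4]$.

Let $T_j=\lceil N_j/\sqrt K\rceil$. Let $\omega_t$ be either the uniform weights on $\{0,\dots,T_j-1\}$ or the weights $(1-\gamma)\gamma^t$ with $\gamma=1-1/T_j$. In both cases $\omega_t\le1/T_j$ and $\sum_tt\,\omega_t\le T_j$. By these bounds and Markov's inequality, the total weight outside

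$$
I_j=[\,3N_j/K,\ N_j/2\,]
$$

is at most $6/\sqrt K$, provided that $B$ is large enough to absorb rounding.

**Lower bound.** Suppose phase $j$ is paid. On $G$, it starts by time $\frac54\sum_{l<j}N_l\le3N_j/K$. It is still in progress at time $N_j/2$, with its armed register above $B$. Hence $\psi_t\ge1-2^{-B}$ throughout $I_j$, and

$$
\mathbb E_{\mathbb Q}\sum_t\omega_tc(b_t)\ge1-2\varepsilon'-2^{-B}-6/\sqrt K.
$$

**Upper bound.** Suppose phase $j$ is unpaid, and take any possible observation sequence. However long a paid phase $l$ lasts, its total program cost is at most

$$
\sum_{k\ge0}\min(1,2^{L_l-k\theta})\le(L_l+3)/\theta.
$$

An accurate run cannot finish phase $j$ by time $N_j/2$. So the program cost incurred by then, while the run is still accurate, is at most $\frac32\sum_{l<j}N_l\le3N_j/K$. Part 1 of Proposition 1 gives

$$
\sum_t\omega_tc(b_t)\le\varepsilon'+9/\sqrt K.
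$$

Choose $K$ large, $\varepsilon'$ small and then $B$ large. Theorem 1 follows from (3) and its discounted version. ∎

For Corollary 2, note that if mode 2 is paid instead of mode 1, the same proof applies with odd and even $j$ exchanged. Take one copy of each HMM and add a starting state of cost zero. Action $a\in\{1,2\}$ leads from this state to the initial belief of the copy in which mode $a$ is paid. Later actions have no effect.

The first observation is uninformative. At horizon $T_j+1$, the two action values are therefore the horizon-$T_j$ values of the two HMMs. They differ by at least $(1-2\varepsilon)T_j$, with alternating sign. ∎

### A.4 Proof of Theorem 2

We reduce from the halting problem of Theorem C. Use four registers $H,F_1,F_2,S$ with $\bar y=(2,1,1,0)$. Counter value $n_k$ is represented by $F_k/H=4^{n_k}/2$, and $S$ is scratch space. There are two operations, each consisting of two phases.

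- *Multiplication by a positive integer $\mu$.* Drain the register while filling $S$ at speed $\mu$. Then drain $S$ into the register at speed 1.
- *Comparison of $F_k$ and $H$.* Drain both while filling $S$ at speed 1, and record in the mode which one fires. Then drain $S$ into both at speed 1.

With exact firings, a comparison restores both registers, and $F_k$ fires exactly when $n_k=0$.

To execute a machine instruction, first perform its comparison, if it has one. Then multiply $H$ by 16. Multiply each $F_k$ by 64, 16 or 4, according to whether its counter increases, stays the same or decreases. After halting, repeat forever an instruction that changes neither counter. Only the modes of this last instruction are paid.

**Accurate runs follow the machine.** We argue by induction on the number $n$ of the instruction being executed. An instruction has at most eight phases, so the defects in the $n$th instruction are at most $16Bn$.

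A comparison therefore alters each register by at most $32Bn$. A multiplication maps $y$ to $\mu(y+e)$ with $|e|\le32Bn$. The exact values of $H,F_1,F_2$ at the start of instruction $n$ are at least $B^24^{n-1}$. Thus their accumulated relative errors are at most

$$
\sum_{n\ge1}\frac{64Bn}{B^24^{n-1}}<\frac{114}B\le\frac16\qquad\text{for }B\ge684.
$$

Two compared registers then differ by at least $\frac12B^24^{n-1}>32Bn$, in the correct direction. They drain at the same speed. An accurate firing must therefore come from the smaller one, and it leaves the larger one positive. This completes the induction and shows that the program is regular.

**The two cases.** Apply Proposition 1 with tolerance $\varepsilon/3$, and with $2^{-B}\le\varepsilon/3$.

If the machine never halts, no accurate run reaches a paid mode. Then $c(b_t)\le\varepsilon$ along every possible sequence, and $V_T\le\varepsilon T$.

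If the machine halts, then on $G$ all but finitely many phases are paid. Instruction $n$ takes at least $4^{n-1}$ steps. Only $O(Bn/\theta)$ of them have an armed register below $B$. So the fraction of times with $\psi_t<1-2^{-B}$ tends to zero. Proposition 1, Fatou's lemma and (3) give $\liminf V_T/T\ge1-\varepsilon$.

A rational $\eta$ can be fixed once for the given $\rho$. The bounds in Section A.2 then give computable choices of $B$ and of a rational $2^\theta$. Hence the reduction is computable. ∎

### A.5 Proof of Theorem 3

Put $\lambda=(1-\alpha)/5$. Fix $0<\delta\le\min(\lambda^2/4,\ \alpha\varepsilon/15)$ and a large $K$.

**The model.** A hidden hypothesis $i\in\mathbb Z_3$ stays fixed until the process stops. The sensor reveals everything except $i$, including whether the process has stopped. The cost is 1 when the process is live and $i=0$, and is zero otherwise. Time is divided into rounds of $m+2$ steps.

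1. A visible guess $y\in\mathbb Z_3$ is drawn. It equals $i$ with probability $1-2\delta$, and each other value with probability $\delta$.
2. The process survives a test with probability 1 if $y=i$, and with probability $\delta$ otherwise.
3. In each of $m$ further steps, it survives with probability $\sigma_{i-y}\in(1-\lambda,1)$. The last of these steps erases the guess from the state.

Let $\ell_i$ be the logarithm of the belief in $i$ at the start of a round. A survived round with guess $y$ increases $\ell_{y+1}-\ell_y$ by a constant $a_y$, and increases $\ell_y-\ell_{y-1}$ by a constant $k_y$. For large $m$, we can choose $\sigma_0,\sigma_1,\sigma_2$ so that $a_y=1$ and $k_y=4K$.

Put $D=2\ln(1/\delta)$. Start with $\ell_0-\ell_2=D+1$ and $\ell_0-\ell_1=N$, where $N$ is large.

We treat all nearby models together. Take the perturbation small enough that:

- each nonzero probability changes by a factor in $[2/3,3/2]$;
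- $a_y\in[1/2,2]$ and $k_y\in[2K,8K]$;
- initially $\ell_0-\ell_2>D$;
- the new level $\alpha'$ satisfies $4\alpha/5\le\alpha'\le1-3\lambda$.

**Plausible guesses.** Call a guess $y$ *plausible* if $\ell_y\ge\max_i\ell_i-D$. After an implausible guess, the posterior probability of $i=y$ is at most $2\delta$. The test is then survived with probability at most $4\delta$. So, under any $\alpha'$-admissible law, the probability of surviving the test after the first implausible guess is at most $5\delta/\alpha\le\varepsilon/3$.

Conversely, some $\alpha'$-admissible law makes only plausible guesses and never stops. To obtain it, exclude the guesses whose hypothesis has belief below $\lambda$. Their total probability is at most $2\lambda+4\delta\le3\lambda$. After any other guess, the test stops the process with probability at most $4\delta/\lambda\le\lambda$. Each remaining step stops it with probability at most $2\lambda$. Conditioning each step on avoiding these events is admissible.

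**The timetable.** Consider any infinite surviving sequence of plausible guesses. Below, $O(1)$ terms do not depend on $N$, on time or on the sequence.

An *epoch* with leader $i$ starts with $D<\ell_i-\ell_{i-1}\le D+O(1)$ and a large gap $L=\ell_i-\ell_{i+1}$. For the next $L/a_i+O(1)$ rounds, only $i$ is plausible. At the end of those rounds, hypothesis $i-1$ trails by $k_iL/a_i+O(1)$, and only $i$ and $i+1$ can be plausible. Either guess increases $\ell_{i+1}-\ell_i$ by at least $1/2$. After $O(1)$ more rounds, an epoch with leader $i+1$ starts, with gap

$$
L'=(k_i/a_i)L+O(1).
$$

Since $k_i/a_i\ge K$, the accumulated relative error is $O(1/N)$. For large $N$, epoch $j$ therefore lasts between $n_j/2$ and $2n_j$ steps, where the numbers $n_j$ do not depend on the sequence and satisfy $n_{j+1}\ge Kn_j$. Except for $O(1)$ rounds at each end of an epoch, the leader has belief at least $1-\varepsilon/3$ at every step.

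Take $T_j=\lceil n_j/\sqrt K\rceil$. The average belief cost up to time $T_j$ is within $\varepsilon/3+4/\sqrt K+o(1)$ of 1 if epoch $j$ has leader 0. It is within the same distance of 0 otherwise.

**Combining the bounds.** The admissible law that never stops gives the bound on the upper limit, by (4).

For the lower limit, use the epochs whose leader is not 0. Every finite plausible sequence extends to an infinite one, and the cost is zero after stopping. Hence, under any admissible law, the upper estimate on the average cost holds outside an event of probability $\varepsilon/3$, up to one extra step of cost. Taking $4/\sqrt K\le\varepsilon/3$ and applying (4) completes the proof. ∎

### A.6 Proof of Theorem 4

For a word $w$, let $[w]\subseteq Z^{\mathbb N}$ be the set of sequences that start with $w$. For a signed measure $\nu$, let $|\nu|$ be its variation measure and $\|\nu\|=|\nu|(Z^{\mathbb N})$.

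The following lemma is a uniform, finite-dimensional form of merging of opinions [Blackwell and Dubins, 1962]. Its square roots are those of the Hellinger affinity used by Kakutani [1948]. Golowich et al. [2022] prove an explicit exponential contraction of beliefs under an observability assumption. The lemma needs no such assumption, but gives no explicit rate.

**Lemma 2.** *Let $\mathcal V$ be a finite-dimensional space of finite signed measures on $Z^{\mathbb N}$. For $\nu\in\mathcal V$ and a probability measure $\mu\in\mathcal V$, define*

$$
\Phi_n(\nu,\mu)=\sum_{|w|=n}\sqrt{\mu[w]\ \inf_{\kappa\in\mathbb R}|\nu-\kappa\mu|[w]}.
$$

*Then $\Phi_n$ is nonincreasing in $n$, and there is a single $n\ge1$ such that $\Phi_n\le\frac12\Phi_0$ for all such pairs.*

*Proof.* Monotonicity follows from the Cauchy–Schwarz inequality, applied to the one-letter extensions of each word.

Subtracting a multiple of $\mu$ from $\nu$ leaves $\Phi_n$ unchanged. Multiplying $\nu$ by $a>0$ multiplies $\Phi_n$ by $\sqrt a$. It therefore suffices to find $n$ with $\Phi_n\le1/2$ on the compact set of pairs with $\|\nu\|\le1$.

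Fix such a pair and take the Lebesgue decomposition $\nu=f\mu+\nu^\perp$. Choosing $\kappa=\mathbb E_\mu[f\mid[w]]$ gives

$$
\Phi_n\le\Big(\mathbb E_\mu\big|f-\mathbb E_\mu[f\mid z_1,\dots,z_n]\big|\Big)^{1/2}
+\sum_{|w|=n}\sqrt{\mu[w]\,|\nu^\perp|[w]}.
$$

The first term tends to zero by martingale convergence. For each $\delta>0$, singularity gives a finite union $F$ of sets $[w]$ with $\mu(F)\le\delta$ and $|\nu^\perp|(F^c)\le\delta$. For large $n$, Cauchy–Schwarz on $F$ and on $F^c$ bounds the second term by $2\sqrt\delta$. Thus $\Phi_n\to0$ pointwise.

Each infimum in $\Phi_n$ is an infimum of continuous functions, so $\Phi_n$ is upper semicontinuous. The sets $\{\Phi_n<1/2\}$ are therefore open and increasing, and they cover a compact set. One of them contains it. ∎

**Step 1: time-invariant quantities.** Consider any finite HMM and any $f:X\to[0,1]$ with $Pf=f$. Under the original law, $f(b_t)$ is a martingale.

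Let $M_z(x,x')=P(x'|x)O(z|x')$, and let $M_w$ be the product of these matrices along $w$. The formulas

$$
\mu_b[w]=bM_w\mathbf 1,\qquad \nu_b[w]=bM_wf
$$

define measures that depend linearly on $b$, and so lie in a finite-dimensional space. Put

$$
R(b)=\inf_\kappa\|\nu_b-\kappa\mu_b\|\le f(b)\le1.
$$

By Bayes' rule, $\mathbb E\sqrt{R(b_t)}=\Phi_t(\nu_{b_0},\mu_{b_0})$. Lemma 2 and the Markov property of beliefs give an $n$ such that $\mathbb E\sqrt{R(b_t)}\le2^{-\lfloor t/n\rfloor}\sqrt{R(b_0)}$ for every $b_0$ and $t$.

Suppose $\alpha^n\ge3/4$. An $\alpha$-admissible $\mathbb Q$ has density at most $\alpha^{-t}$ on the first $t$ observations. Since $R\le\sqrt R$,

$$
\mathbb E_{\mathbb Q}R(b_t)\le\tfrac43\big(\tfrac23\big)^{\lfloor t/n\rfloor}\sqrt{f(b_0)},
\qquad
\sum_{t\ge0}\mathbb E_{\mathbb Q}R(b_t)\le4n\sqrt{f(b_0)}. \tag{10}
$$

For every $\kappa$, we have $\sum_zp(z|b)\,|f(b^z)-\kappa|\le\|\nu_b-\kappa\mu_b\|$. An admissible one-step law $q$ satisfies $|q-p|\le p$, and is within total variation distance $1-\alpha$ of $p$. It follows that

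$$
\mathbb E_qf(b^z)-f(b)\le\min\{R(b),\,1-\alpha\},
\qquad
\mathbb E_p|f(b^z)-f(b)|\le2R(b). \tag{11}
$$

We use these estimates twice. One use is for the given HMM, with $f=g$. The other is for the *labelled* HMM, obtained by attaching to the state a constant, unobserved label in $\{0,1\}$, with $f$ equal to the label. Choose $n$ large enough for both, and set $\alpha_0=(3/4)^{1/n}$. From now on $\alpha\ge\alpha_0$ and $V_T=V_T^\alpha$.

**Step 2: equicontinuity.** Let $b=(1-\delta)\bar b+\delta\tilde b$ with $\delta<1/2$. In the labelled HMM, give label 0 to the first component and label 1 to the second. Let $\pi_t$ be the posterior probability of label 1, and let $R_t$ be the corresponding value of $R$. For every admissible $\mathbb Q$ and every bounded stopping time $\tau$, (10) and (11) give

$$
\mathbb E_{\mathbb Q}\pi_\tau\le\delta+4n\sqrt\delta\le5n\sqrt\delta. \tag{12}
$$

Let $b_t$ and $\bar b_t$ be the beliefs obtained from $b$ and $\bar b$ using the same observations. Let $p_t$ and $\bar p_t$ be their laws for the next observation. When $\pi_t<1/2$, we have

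$$
|c(b_t)-c(\bar b_t)|\le\pi_t,\qquad
\|p_t-\bar p_t\|_1=\frac{\mathbb E_{p_t}|\pi_{t+1}-\pi_t|}{1-\pi_t}\le4R_t.
$$

By the minimization formula in (1), replacing $p_t$ by $\bar p_t$ changes the CVaR of a $[0,T]$-valued function by at most $T\|p_t-\bar p_t\|_1/(2\alpha)\le3TR_t$.

Define $\Delta_t=|V_{T-t}(b_t)-V_{T-t}(\bar b_t)|$ if $\pi_t<1/2$, and $\Delta_t=T$ otherwise. When $t<T$ and $\pi_t<1/2$, monotonicity and subadditivity give

$$
\Delta_t\le\pi_t+3TR_t+\mathrm{CVaR}_\alpha[\Delta_{t+1}],
$$

with CVaR taken under $p_t$. Choosing a maximizing density in (1) at every history defines an admissible $\mathbb Q$. Unroll the inequality until time $T$ or until $\pi_t\ge1/2$, whichever comes first. By (12), the probability of stopping with $\pi_t\ge1/2$ is at most $10n\sqrt\delta$. Using (10) and (12) for the other two terms,

$$
|V_T(b)-V_T(\bar b)|\le(5+12+10)\,nT\sqrt\delta.
$$

Two beliefs at total variation distance $\delta$ have a common component $\bar b$ of weight $1-\delta$. Their values therefore differ by at most $54nT\sqrt\delta$. Hence the functions $V_T/T$ are equicontinuous.

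**Step 3: convergence.** We follow the principle of Renault [2011] that precompactness yields convergence in one-player problems. Define $(\mathcal RF)(b)=\mathrm{CVaR}_\alpha[F(b^z)]$. This operator is monotone, subadditive, positively homogeneous and nonexpansive in the supremum norm.

We have $V_{T+1}=c+\mathcal RV_T$ and $0\le V_{T+1}-V_T\le1$. So every uniform cluster point $u$ of $V_T/T$ satisfies $\mathcal Ru=u$.

Given such a $u$ and $\delta>0$, choose $S$ with $V_S\le S(u+\delta)$. Induction on $T$, using subadditivity, gives

$$
V_{T+S}\le V_T+S(u+\delta).
$$

Thus $\limsup_TV_T/T\le u$. Any two cluster points dominate each other, so they coincide. The Arzelà–Ascoli theorem now gives uniform convergence.

**Step 4: the bound (5).** For a finite Markov chain, $Pg=g$ and $c=g+h-Ph$ for some vector $h$. Under an admissible $\mathbb Q$, the conditional mean of $h(b_{t+1})$ differs from $(Ph)(b_t)$ by at most $2(1-\alpha)\|h\|_\infty$. Telescoping gives

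$$
\mathbb E_{\mathbb Q}\sum_{t<T}c(b_t)\le\sum_{t<T}\mathbb E_{\mathbb Q}\,g(b_t)+2\|h\|_\infty\big(1+(1-\alpha)T\big).
$$

By (10) and (11) with $f=g$, for every $t$,

$$
\mathbb E_{\mathbb Q}\,g(b_t)-g(b_0)
\le\sum_{k\ge0}\min\Big\{1-\alpha,\ \tfrac43\big(\tfrac23\big)^{\lfloor k/n\rfloor}\Big\}
=O\Big(n(1-\alpha)\ln\frac1{1-\alpha}\Big).
$$

Together with (4), this proves the upper bound in (5). The lower bound follows from $V_T^\alpha\ge V_T^1\ge Tg-2\|h\|_\infty$. ∎

### A.7 Proof of Theorem 5

**Sufficiency.** Suppose $\alpha_T\to1$, and let $v^*$ be the risk-neutral long-run value. Since $V_T^{\alpha_T}\ge V_T^1$, the lower limit of $V_T^{\alpha_T}(b_0)/T$ is at least $v^*$.

For $\varepsilon>0$, Theorem B provides a finite-memory policy whose risk-neutral long-run cost is at most $v^*+\varepsilon$. By induction in (2), the optimal ICVaR is at most the ICVaR of the HMM induced by this policy. Applying (5) to that HMM bounds the upper limit by $v^*+\varepsilon$.

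**Necessity.** Suppose first that $\alpha_T$ has two cluster points $a<a'$, and choose $p\in(a,a')$. We use the example of Su et al. [2024]: a fully observed chain stays in a state of cost 1 with probability $p$, and otherwise stops. Its values satisfy

$$
V_{T+1}^\alpha=1+\min(1,p/\alpha)\,V_T^\alpha.
$$

So $V_T^{\alpha_T}/T$ tends to 1 along one subsequence and to 0 along the other.

The remaining case is $\alpha_T\to a<1$. Put $\eta=(1-a)/2$. For all large $T$, $\mathrm{CVaR}_{\alpha_T}$ is $\eta$-averse. The model and the horizons in Theorem 1 serve all $\eta$-averse measures at once, so convergence fails in that model. ∎

### A.8 Cited Results

**Theorem A** [Kusuoka, 2001; Jouini et al., 2006]. *Every law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space has the form*

$$
\rho[Y]=\sup_{\mu\in\mathcal M}\int\mathrm{CVaR}_a[Y]\,\mu(da)
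$$

*for some set $\mathcal M$ of probability measures on $(0,1]$.*

**Theorem B** [Rosenberg et al., 2002; Venel and Ziliotto, 2016; Chatterjee et al., 2022]. *In a finite POMDP with $\rho=\mathbb E$, the limits of $V_T(b_0)/T$ as $T\to\infty$ and of $(1-\gamma)W_\gamma(b_0)$ as $\gamma\to1$ exist and equal the same number $v^*$. For every $\varepsilon>0$, some deterministic finite-memory policy has long-run expected cost per step at most $v^*+\varepsilon$.*

**Theorem C** [Minsky, 1967]. *It is undecidable whether a two-counter machine halts when started with both counters at zero. Each nonhalting instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.*
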